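# Convergence of STD(λ) From Block Averages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weaver and Baxter's main theorem states that linear STD($\lambda$) converges with probability one, and that its limiting squared error is within a factor $\frac{1-\alpha\lambda}{1-\alpha}$ of the best possible. They deduce this from the convergence theorem for TD($\lambda$), which rests in turn on the general theory of stochastic approximation. We give a short direct proof. One second-moment estimate shows that the data average correctly over blocks of time, and the rest of the convergence argument is deterministic. No martingale theorem, maximal inequality, Poisson equation or differential equation is used, and the features need not be independent. Two small systems show that the printed statement omits a hypothesis. On a finite state space it suffices to add either aperiodicity or monotone step sizes, both of which are assumed in the theorem that Weaver and Baxter cite. We also treat countably infinite state spaces.

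## 1 Introduction

STD($\lambda$) [1] is a variant of TD($\lambda$) [2] for problems in which each state has at most two possible successors. It trains on the difference between the features of the successor that occurred and those of the one that did not. The main result of [1], Theorem 1, asserts that the parameters converge and bounds the error of their limit. Its proof identifies STD($\lambda$) with TD($\lambda$) on pairs of states and quotes Tsitsiklis and Van Roy [3].

That citation contains all the difficulty, and it also leaves two gaps. First, [3] requires independent features, and differencing can destroy independence: a constant feature becomes zero. Second, the factor $\frac{1-\alpha\lambda}{1-\alpha}$ in [3] applies to norms, whilst [1] claims it for squared norms.

Our proof starts from a simple observation. Cut time into blocks over which the step sizes $\gamma_t$ add up to about $h$. The weighted noise in a block has second moment at most a constant times the sum of $\gamma_t^2$ over that block. These moments are summable, so the noise per block tends to zero almost surely. Each late block then shrinks the parameter error by a fraction of order $h$ and adds $O(h^2)$. The error is therefore eventually $O(h)$, and $h$ is arbitrary.

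Section 2 shows why the hypotheses printed in [1] must be supplemented. Section 3 states and proves the theorem, and compares the argument with the existing ones.

### 1.1 Previous work on Convergence

The proof in [3] verifies the conditions of a general theorem of Benveniste, Métivier and Priouret [4]. Liu, Xie and Zhang [5] recently obtained almost sure rates for Markovian stochastic approximation by correcting a Lyapunov function with a solution of the Poisson equation.

Deducing convergence deterministically from an averaging property of the noise is an old idea. See Kushner and Clark [6], Kulkarni and Horn [7], Wang, Chong and Kulkarni [8] and, for linear recursions, Kouritzin [9]. Step 3 of our proof is an argument of this kind. Tadić [10] proved convergence of TD($\lambda$) on general state spaces under weak assumptions.

For dependent features, Wang and Zhang [11] proved that linear TD converges almost surely to a bounded set, by studying the invariant sets of its differential equation. Xie, Liu, Chandra and Zhang [12] bounded the mean squared distance to the solution set. We track the same distance.

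The estimate behind our Step 1 is the contraction estimate of [3], arranged in the manner of Céa's lemma for Galerkin methods. The sharper error constant that it yields is known for TD($\lambda$); see Yu and Bertsekas [13].

The closest proofs are the block arguments of [14, 15, 16], which we take up in section 3.4.

## 2 Generating Non-convergent Parameters

The theorem in [1] lists three assumptions: predetermined positive steps with $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, a unique stationary distribution $\pi$, and a feature matrix of full rank. Both systems below satisfy all three and violate the conclusion.

In both, the discount factor is $0$, every reward is $1$, and the single feature difference $\psi_t$ equals $\pm1$. The algorithm (section 3.2) becomes

$$w_{t+1}=(1-\gamma_t)w_t+\gamma_t\psi_t\qquad(t\ge1).\tag{1}$$

The error function is $w^2-2\bar\psi w+1$, where $\bar\psi$ is the stationary mean of $\psi_t$. The factor in the error bound is $1$, so the theorem would force $w_t\to\bar\psi$.

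The first system has two states, with features $1$ and $0$, and actions *stay* and *switch*. Start in a fixed state and always switch. Then $\psi_t$ alternates deterministically and $\bar\psi=0$. For any fixed sequence $a_t\in\{1,2\}$, the steps $\gamma_t=a_t/(a_1+\dots+a_t)$ lie between $1/(2t)$ and $2/t$, and (1) gives

$$w_{t+1}=\frac{a_1\psi_1+\dots+a_t\psi_t}{a_1+\dots+a_t}.$$

If $a_t=2$ exactly when $\psi_t=1$, then $w_t\to1/3$. If the two signs are favoured in turn over sufficiently long stretches, $w_t$ has no limit. So a periodic chain and arbitrary steps cannot be allowed together.

### 2.1 The Infinite-state System

Take states $0,1,2,\dots$, with feature $0$ at state $0$ and $1$ elsewhere. State $i$ leads to $i+1$ with probability $\big(\frac{i+1}{i+2}\big)^{3/2}$, and otherwise to $0$. The return time $T$ to $0$ satisfies $\Pr(T>l)=(l+1)^{-3/2}$, so the chain is irreducible, aperiodic and positive recurrent. Here $\psi_t=1$ away from state $0$, and $\bar\psi=1-2\pi(0)<1$.

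Let $\gamma_t=(t+1)^{-2/3}$ and $l_n=\lceil(n\log n)^{2/3}\rceil$. Since $\sum_n\Pr(T>l_n)=\infty$, the second Borel–Cantelli lemma shows that the $n$th excursion from $0$ is longer than $l_n$ infinitely often. By the strong law it starts at time $O(n)$, so the sum of its first $l_n$ step sizes tends to infinity. The iterates in (1) are bounded, so along these excursions they come arbitrarily close to $1$. Hence, almost surely, $w_t\not\to\bar\psi$.

An infinite state space therefore needs a further condition, even with bounded data, aperiodicity and decreasing steps.

## 3 Proving Convergence - STD(λ)

### 3.1 Binary Markov Decision Processes

Let $S$ be a finite or countable set of states. In a Binary Markov Decision Process (BMDP), each state has at most two possible successors over all actions, and these are called *siblings*. A stationary policy $\mu$ generates a Markov chain $x_0,x_1,\dots$ with transition matrix $P$. Let $x_t'$ be the successor of $x_{t-1}$ other than $x_t$, or $x_t$ itself if there is no other, and put $y_t:=(x_t,x_t')$.

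The reward at time $t$ is $g_t:=g(x_t,x_{t+1})$. For a discount factor $\alpha\in[0,1)$, the value of state $i$ is

$$J^\mu(i):=\mathbb E\Big[\sum_{t\ge0}\alpha^tg_t\;\Big|\;x_0=i\Big].$$

### 3.2 The STD(λ) algorithm

The approximator is $\tilde J(i,w):=w\cdot\phi(i)$, with $w,\phi(i)\in\mathbb R^K$. Write $\psi(i,j):=\phi(i)-\phi(j)$ and $\psi_t:=\psi(y_t)$.

**Algorithm 1** (STD($\lambda$) [1]). Given $\lambda\in[0,1]$, any $x_0$ and $w_0$, and $z_0=0$, iterate

$$d_t:=g_t-(\psi_t-\alpha\psi_{t+1})\cdot w_t,\qquad w_{t+1}:=w_t+\gamma_td_tz_t,\qquad z_{t+1}:=\alpha\lambda z_t+\psi_{t+1}.$$

Put $v_t:=(\psi_t,g_t)$. Nothing is learnt at time $0$, so on the observed trajectory we may set $v_t:=0$ for $t\le0$.

The first two assumptions are those of [1].

**Assumption 1.** *The $\gamma_t$ are deterministic and positive, $\sum_t\gamma_t=\infty$, and $\sum_t\gamma_t^2<\infty$.*

**Assumption 2.** *$P$ has exactly one stationary distribution $\pi$.*

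Let $\mathbb E_\pi$ denote expectation for the two-sided stationary chain, and let $\pi(i,j)$ be the stationary law of $y_t$. A *product* is a sequence $X_t$ obtained by multiplying a fixed coordinate of $v_{t+k}$ by a fixed coordinate of $v_{t+l}$, for fixed integers $k,l$. Its *centred* version is $\xi_t:=X_t-\mathbb E_\pi X_0$.

We drop the rank assumption of [1]. In its place we exclude the behaviour seen in section 2.

**Assumption 3.** *At least one of the following holds.*

*(a) $S$ is finite and the recurrent class is aperiodic.*

*(b) $S$ is finite and $\gamma_t$ is nonincreasing.*

*(c) $\gamma_t$ is nonincreasing, the chain reaches the support of $\pi$ almost surely, and $\mathbb E_\pi|v_0|^2<\infty$. Moreover, either $t\gamma_t$ is bounded, or every centred product satisfies*

$$\sum_{s,t\ge0}\gamma_s\gamma_t\,|\mathbb E\,\xi_s\xi_t|<\infty.\tag{2}$$

For finite $S$, the theorem of [3] assumes both (a) and (b), as well as irreducibility. For infinite $S$ it also imposes moment and mixing conditions. Case (c) plays the role of these, though it is not identical to them.

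**Theorem 1.** *Let*

$$E(w):=\sum_{i,j}\pi(i,j)\big[\tilde J(i,w)-\tilde J(j,w)-J^\mu(i)\big]^2,\qquad\kappa:=\frac{\alpha(1-\lambda)}{1-\alpha\lambda}<1.$$

*Under Assumptions 1–3, with probability one the vectors $w_t$ converge to a limit $w_\infty$, and*

$$E(w_\infty)\le\frac1{1-\kappa^2}\inf_wE(w)\le\frac{1-\alpha\lambda}{1-\alpha}\inf_wE(w).\tag{3}$$

For finite $S$ we use one textbook fact about Markov chains (see [17]). Under Assumption 2 there is a single recurrent class, the chain enters it almost surely, and if its period is $p$ then for some $\rho\in(0,1)$

$$\tfrac1p\big(P^t+\dots+P^{t+p-1}\big)(i,j)=\pi(j)+O(\rho^t)\quad\text{for all }i,j.\tag{4}$$

*Proof.* Put $\beta:=\alpha\lambda$. Expanding the trace $z_t$ gives $w_{t+1}=w_t+\gamma_t(b_t-A_tw_t)$, where

$$A_t:=\sum_{k\ge0}\beta^k\psi_{t-k}(\psi_t-\alpha\psi_{t+1})^\top,\qquad b_t:=\sum_{k\ge0}\beta^k\psi_{t-k}\,g_t.\tag{5}$$

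Their stationary means are

$$\bar A:=\sum_{k\ge0}\beta^k\,\mathbb E_\pi\big[\psi_0(\psi_k-\alpha\psi_{k+1})^\top\big],\qquad\bar b:=\sum_{k\ge0}\beta^k\,\mathbb E_\pi[\psi_0g_k].$$

Let $H$ be the span of the vectors $\psi(i,j)$ with $\pi(i,j)>0$, and let $\Pi$ be the orthogonal projection onto $H$. Both $\bar b$ and the range of $\bar A$ lie in $H$, and $E(w)=E(\Pi w)$.

**Step 1: the target and its error.** For functions $f,e$ of a sibling pair, let $\langle f,e\rangle:=\mathbb E_\pi[f(y_0)e(y_0)]$, with norm $\|\cdot\|$. Define

$$B(f,e):=\sum_{k\ge0}\beta^k\,\mathbb E_\pi\big[f(y_0)\big(e(y_k)-\alpha e(y_{k+1})\big)\big]=\langle f,e\rangle-(\alpha-\beta)\sum_{k\ge0}\beta^k\,\mathbb E_\pi[f(y_0)e(y_{k+1})].$$

Since $\kappa=(\alpha-\beta)/(1-\beta)$, Cauchy–Schwarz and stationarity give

$$|B(f,e)-\langle f,e\rangle|\le\kappa\,\|f\|\,\|e\|.\tag{6}$$

Write $f_w:=w\cdot\psi$ and $J(i,j):=J^\mu(i)$, so that $E(w)=\|J-f_w\|^2$. By definition, $u\cdot\bar Aw=B(f_u,f_w)$. Also $u\cdot\bar b=B(f_u,J)$, because by Bellman's equation $g_k$ and $J^\mu(x_k)-\alpha J^\mu(x_{k+1})$ have the same mean given the states up to time $k$.

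By (6), $u\cdot\bar Au\ge(1-\kappa)\|f_u\|^2$, which is positive for nonzero $u\in H$. Hence there is a $c>0$ with

$$u\cdot\bar Au\ge c|u|^2\qquad(u\in H),\tag{7}$$

and so some $w^*\in H$ solves $\bar Aw^*=\bar b$.

The residual $e:=J-f_{w^*}$ satisfies $B(f_u,e)=0$ for every $u\in\mathbb R^K$. Applying (6) again,

$$E(w^*+u)=\|e-f_u\|^2\ge\|e\|^2-2\kappa\|e\|\,\|f_u\|+\|f_u\|^2\ge(1-\kappa^2)E(w^*).$$

As $1-\kappa^2\ge1-\kappa=\frac{1-\alpha}{1-\alpha\lambda}$, every vector whose projection is $w^*$ satisfies (3).

**Step 2: block averages.** For $h\in\{1,\frac12,\frac13,\dots\}$, divide the times $0,1,2,\dots$ into consecutive blocks $I_0,I_1,\dots$, closing each block as soon as its step sizes sum to at least $h$. The blocks are finite and deterministic. Write

$$[X_t]_m:=\sum_{t\in I_m}\gamma_tX_t.$$

Since $\gamma_t\to0$, we have $[1]_m\to h$. Say that $X_t$ *averages to* $\bar X$ if $[X_t]_m\to h\bar X$ for each of these countably many $h$.

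We claim that, with probability one, every product averages to its stationary mean, $A_t$ and $b_t$ average to $\bar A$ and $\bar b$, and

$$\big[\,\|A_t\|+|b_t|\,\big]_m\le Lh\quad\text{for all large }m,\tag{8}$$

with $L$ independent of $h$. Here $\|A_t\|$ is the operator norm. We prove the claim now for finite $S$, and in section 3.3 for case (c).

Let $\xi_t$ be a centred product. For some fixed $r$ and all $t\ge r$, it is a fixed bounded function of $x_{t-r},\dots,x_{t+r}$, with stationary mean zero. Put $\eta_t:=\frac1p(\xi_t+\dots+\xi_{t+p-1})$. The Markov property and (4) give

$$\mathbb E[\eta_t\mid x_0,\dots,x_n]=O(\rho^{t-n})\qquad(n\le t-r).$$

Since $\eta_s$ is bounded and is determined by $x_0,\dots,x_{s+p+r}$, it follows that $|\mathbb E\,\eta_s\eta_t|\le C\rho^{|t-s|}$ for some constant $C$ and all $s,t$. Using $2\gamma_s\gamma_t\le\gamma_s^2+\gamma_t^2$,

$$\mathbb E\sum_m[\eta_t]_m^2\le\sum_{s,t}\gamma_s\gamma_t\,|\mathbb E\,\eta_s\eta_t|\le\frac{2C}{1-\rho}\sum_t\gamma_t^2<\infty.\tag{9}$$

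So $\sum_m[\eta_t]_m^2$ is almost surely finite, and $[\eta_t]_m\to0$.

In case (a), $\eta_t=\xi_t$. In case (b), the sequence $\zeta_t:=\xi_t-\eta_t$ has bounded partial sums $\sigma_t:=\sum_{0\le n<t}\zeta_n$, because they telescope. On a block $I_m=\{s,\dots,s'-1\}$, summation by parts gives

$$[\zeta_t]_m=\gamma_{s'}\sigma_{s'}-\gamma_s\sigma_s+\sum_{t\in I_m}(\gamma_t-\gamma_{t+1})\sigma_{t+1}.\tag{10}$$

This is at most $2\gamma_s\sup_t|\sigma_t|$ in absolute value, and so tends to zero. In both cases $\xi_t$ averages to $0$.

The entries of the $k$th terms in (5) are linear combinations of products, and are uniformly $O(\beta^k)$. By dominated convergence in $k$, $A_t$ and $b_t$ average to $\bar A$ and $\bar b$. They are also bounded, which gives (8).

**Step 3: convergence in $H$.** Fix a trajectory on which the claim holds and on which $\psi_t\in H$ from some time $\tau$ onwards. Almost every trajectory qualifies, since the chain enters the support of $\pi$. The rest of the proof is deterministic.

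For $t\ge\tau$ we have $A_tw_t=A_t\Pi w_t$. Thus $u_t:=\Pi w_t-w^*\in H$ satisfies

$$u_{t+1}=u_t+\gamma_t(\varepsilon_t-M_tu_t),\qquad M_t:=\Pi A_t,\quad\varepsilon_t:=\Pi(b_t-A_tw^*).$$

Here $M_t$ averages to $\bar A$ and $\varepsilon_t$ averages to $0$. Enlarge $L$ so that $L\ge\max(c,\|\bar A\|)$ and (8) holds for $M_t,\varepsilon_t$. Fix $h\le c/(7L^2)$, and consider a block $I_m=\{s,\dots,s'-1\}$ with $m$ large.

The movement within the block, $D:=\max_{s\le t\le s'}|u_t-u_s|$, satisfies $D\le Lh(1+|u_s|+D)$ by (8). Since $Lh\le\frac12$,

$$D\le2Lh(1+|u_s|).\tag{11}$$

Summing the updates over the block gives

$$u_{s'}=u_s+[\varepsilon_t]_m-[M_t]_m\,u_s-[M_t(u_t-u_s)]_m.$$

The last term has norm at most $LhD$. For large $m$, both $[\varepsilon_t]_m$ and $[M_t]_m-h\bar A$ have norm at most $L^2h^2$. Therefore

$$|u_{s'}|\le|u_s-h\bar Au_s|+3L^2h^2(1+|u_s|).$$

By (7),

$$|u_s-h\bar Au_s|\le\sqrt{1-2ch+L^2h^2}\;|u_s|\le\big(1-ch+\tfrac12L^2h^2\big)|u_s|.$$

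Our choice of $h$ now gives

$$|u_{s'}|\le\big(1-\tfrac12ch\big)|u_s|+3L^2h^2.\tag{12}$$

Iterating (12) shows that $\limsup|u_s|\le6L^2h/c<1$ along the starting times of the blocks. By (11), $\limsup_t|u_t|\le(6L^2/c+4L)h$. Letting $h\to0$ proves that $\Pi w_t\to w^*$.

**Step 4: the remaining directions.** Write $w^\perp:=w-\Pi w$. For $t\ge\tau$ we have $z_t^\perp=\beta^{t-\tau}z_\tau^\perp$, so

$$w_{t+1}^\perp-w_t^\perp=\gamma_td_t\,\beta^{t-\tau}z_\tau^\perp.$$

At these times $d_t$ depends on $w_t$ only through the bounded vector $\Pi w_t$. Hence $|d_t|=O(1+|v_t|^2+|v_{t+1}|^2)$. The block sums of this majorant converge by Step 2, so $\gamma_td_t$ is bounded. The increments of $w_t^\perp$ thus decay geometrically. So $w_t$ converges to a vector whose projection is $w^*$, and Step 1 gives (3). $\square$

### 3.3 Infinitely many states

Steps 1, 3 and 4 apply unchanged in case (c). In particular, the series in Step 1 converge absolutely, because $\mathbb E_\pi|v_0|^2<\infty$ and $\|J\|\le(\mathbb E_\pi g_0^2)^{1/2}/(1-\alpha)$. It remains to prove the claim of Step 2.

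Let $\xi_t$ be a centred product. Under (2), the first inequality in (9), applied to $\xi_t$, shows that $[\xi_t]_m\to0$ almost surely.

Suppose instead that $t\gamma_t$ is bounded. The ergodic theorem (see [18]) says that on a positive recurrent class, time averages of an integrable function of finitely many consecutive states converge almost surely to its stationary mean. So the partial sums of $\xi_t$ are $o(t)$. Taking $\zeta_t\equiv1$ in (10) shows that $\sum_{t\in I_m}(\gamma_t-\gamma_{t+1})(t+1)$ is bounded in $m$. Taking $\zeta_t=\xi_t$ then gives $[\xi_t]_m\to0$.

To pass from products to (5), put $q_t:=|v_t|^2$ and $Q:=\sup_m[q_t+q_{t+1}]_m$, which is almost surely finite. A block shifted back by $k$ steps meets at most $k+1$ blocks. Since the steps are nonincreasing, $[q_{t-k}]_m\le(k+1)Q$.

The norms of the two $k$th terms in (5) add up to at most $2\beta^k(q_{t-k}+q_t+q_{t+1})$. The block sums of this bound are at most $2\beta^k(k+2)Q$, which is summable in $k$, and they tend to $6h\beta^k\,\mathbb E_\pi q_0$. Dominated convergence shows that $A_t$ and $b_t$ average to $\bar A$ and $\bar b$, and that (8) holds for any $L>6\,\mathbb E_\pi q_0/(1-\beta)$. This completes the proof in case (c). $\square$

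Condition (2) holds for every nonincreasing square-summable step sequence whenever $\sup_s\sum_{t\ge s}|\mathbb E\,\xi_s\xi_t|<\infty$, because $\gamma_s\gamma_t\le\gamma_s^2$ for $t\ge s$.

### 3.4 Comparison with Other Block Arguments

Grouping updates into blocks and freezing the parameter within each block is not our idea. Bertsekas and Tsitsiklis do so in [14, Proposition 4.8]. Qian, Xie, Liu and Zhang [15] refine the method, using blocks whose total step size shrinks. Zhang [16] chose their approach for a formal verification of linear TD(0), with independent features and steps $(t+2)^{-\nu}$, $2/3<\nu<1$.

The proofs in [15, 16] take conditional expectations of updates that involve the current parameter. They split the noise into a martingale difference and a bias, tune the blocks to control both, establish a Lyapunov inequality, and invoke an almost-supermartingale convergence theorem. The proof in [5] removes the blocks, but needs a Poisson equation as well as such a theorem. Pathwise criteria of Kushner–Clark type [6, 8] keep the parameter out of the expectations, but they ask for control of every partial sum within a block. That control usually comes from a maximal inequality or a strong law.

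Here only complete block sums of the data are estimated, and (9) does that. The crude bound (11) covers the inside of a block, at a cost that vanishes with $h$. Inequality (12) gives boundedness and convergence together. The trace is handled as a geometric series, so it never has to be adjoined to the Markov state. The argument does rely on linearity and gives no rate, whereas [5, 15] give rates and allow nonlinear updates.

## 4 Conclusion

The convergence theorem for STD($\lambda$) follows from three elementary inequalities: the Cauchy–Schwarz bound (6), the second-moment bound (9), and the block contraction (12). They give the squared-error factor claimed in [1] and convergence of the whole parameter vector, with no rank condition. The proof allows transient states, arbitrary Robbins–Monro steps on finite aperiodic chains, and periodic chains with monotone steps. The systems of section 2 show that some condition like Assumption 3 is unavoidable.
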